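# What Do Decisions Reveal When Beliefs Are Not Convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gans and Holden (2026) show that, on a convex set of beliefs and for payoffs in general position, a principal's decisions reveal its stakes up to one scale for each block of actions. We remove convexity, and we allow payoffs to be confined to any linear model that rules out no action. With finitely many states and actions, and under a regularity condition, we characterize the objectives that reproduce the decisions and count the independent linear restrictions on them. The condition holds for almost every payoff function in the model when the set of beliefs is tame, as semialgebraic sets and exponential families are. For unrestricted payoffs, on sets of beliefs with the same span near every point, a count of the principal's switches determines whether its payoffs are revealed. A single curve of beliefs can be enough, while the absence of a separating action need not be.

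*Keywords:* alignment, revealed preference, identification, value of information, combinatorial rigidity.

## 1 Introduction

An AI trained on its principal's decisions learns what to do at the beliefs in the record. Whether it also learns what is at stake, and hence which evidence is worth gathering, depends on which beliefs those are.

Theorem 1 of Gans and Holden (2026) answers this question for a convex set of beliefs. The actions fall into blocks, joined in a tree by actions that separate others, and decisions fix the stakes in each block up to a scale. Payoffs are therefore revealed exactly when no action separates two others. The proof links scales through beliefs at which three actions tie, and convexity ensures that there are enough such beliefs.

The beliefs that a given source of evidence produces are seldom convex. A real-valued signal traces out a curve of posteriors, and independent signals about independent facts trace out a surface of product beliefs. Such sets may contain no three-way tie at all. Payoffs also tend to have structure. When they add up across several decisions, the general-position assumption of Gans and Holden can fail on an open set of additive payoffs.

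This paper extends their representation to both situations. Blocks and scales survive, but the blocks are now found by counting the principal's switches. Under our regularity condition, the switches restrict an objective independently except where dimension forces them to be redundant, and wherever they are redundant they reveal a whole set of stakes up to one scale.

### 1.1 An example

Three components are each faulty with probability $p$, independently, and the state is the number of faults, $0$, $1$, $2$ or $3$. The AI's evidence determines $p$, so its belief lies on the curve of binomial distributions. There are three actions, with payoffs

$$V(a,\cdot)=(6,-7,7,-6),\qquad V(b,\cdot)=(-6,7,-7,6),\qquad V(c,\cdot)=(5,-3,-3,5).$$

Put $y=p/(1-p)$ and divide expected payoffs by $(1-p)^3$. The payoff from $a$ is $3(1-y)(1-2y)(2-y)$. The gain from $a$ over $c$ is $1-12y+30y^2-11y^3$, which has roots in $(0,\frac15)$, $(\frac15,\frac12)$ and $(2,3)$. Replacing $p$ by $1-p$ exchanges $a$ and $b$. As $p$ rises, the principal therefore chooses

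$$a,\ c,\ a,\ b,\ a,\ b,\ c,\ b.$$

The three actions never tie, yet the seven switches reveal the payoffs. Let an objective $S$ make the same decisions. Its gain from $a$ over $b$ is a cubic in $p$ with the principal's three roots, so it is $\lambda$ times the principal's gain for some $\lambda>0$. Under $S-\lambda V$, the gain from $c$ over $a$ is then a cubic that vanishes at the four switches involving $c$, so it is zero.

Now end the curve just before the last switch. The principal still switches directly between each pair of actions, so none separates the others. But only three switches involve $c$. A small multiple of the cubic that vanishes at those three can be added to the payoff from $c$ without changing any decision.

### 1.2 Results

Theorem 1 applies to any set of beliefs and any linear model that rules out no action, under Assumption 1 below. It characterizes the aligned objectives, decomposes by block the value of experiments that move beliefs along segments in the set, and gives the exact number of linear restrictions that decisions impose.

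The assumption holds for almost every payoff function in the model on every tame set of beliefs (Proposition 1). Under the hypotheses of Gans and Holden it holds on all large enough compact convex subsets of their range, and there our blocks are theirs (Proposition 2).

Theorem 2 specializes to unrestricted payoffs and to sets of beliefs that span the same $n$-dimensional space near every point. If the principal uses $m\ge2$ actions, its payoffs are revealed exactly when it has $n(m-1)-1$ switches of which at most $n(k-1)-1$ lie among any $k\ge2$ actions. The same count determines whether every aligned AI ranks evidence correctly. In the example, $n=4$ and $m=3$, so seven switches are needed.

### 1.3 Related literature

Morris and Ui (2004) characterize payoffs with the same best responses on the whole simplex, under a genericity condition, and Alanqary et al. (2026) describe them through normal fans. The underlying geometry is that of deformations of polytopes, from Shephard (1963) to Padrol and Poullot (2025), whose criteria also cover faces that are parallelograms. Pęski and Stewart (2025) use the graph of adjacent actions to study belief elicitation, and Whitmeyer (2024) recovers decision problems from valuations of experiments. In these settings an adjacency reveals the direction of a whole payoff difference. On a curve, a switch supplies a single equation.

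Our count comes from matroid theory. Lovász (1977) computes the span of a generic hyperplane section of a finite family of linear subspaces. Raz and Wigderson (2019) give a full proof and show that the optimal partition with fewest parts is unique. Whiteley's (1996) theorem on parallel redrawings gives the count $n(k-1)-1$ for generic points whose edge directions are fully known. When every margin is fully revealed, as in Theorem 2(c), the generic dimension count is thus theirs.

The new step is to replace Lovász's subspaces by curved sets. The switches cannot then be treated as freely chosen points, because one payoff function determines all their positions. Lemma 2 adapts the tangent argument behind the classical trisecant lemma. Algebraic generalizations of that lemma appear in Kaminski, Kanel-Belov and Teicher (2007) and in Section 7.2 of arXiv:2612.48916. Lemma 5 uses the familiar device of following best actions along a generic segment, as Gans and Holden also do.

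## 2 Model

The sets $\Omega$ of states and $A$ of actions are finite. For a payoff function $W:A\times\Omega\to\mathbb R$ and a belief $q$, write $W(a,q)$ for the expected payoff, $\mathrm{BR}_W(q)$ for the set of best actions and $W^*(q)$ for their payoff. The principal has payoffs $V$, and the AI maximizes an objective $S$.

**The range.** A *range* is any nonempty set $Q\subseteq\Delta(\Omega)$. Let $A_Q$ be the set of actions that are optimal for the principal somewhere on $Q$. An objective is *aligned* if $\mathrm{BR}_S(q)\subseteq\mathrm{BR}_V(q)$ for every $q\in Q$. It is *exact* if, for some $\lambda>0$,

$$S(a,q)-S(b,q)=\lambda\,[V(a,q)-V(b,q)]\qquad\text{for all }a,b\in A_Q\text{ and }q\in Q.$$

**The payoff model.** Both $V$ and $S$ belong to a known linear space $\mathcal V$ of payoff functions. We require throughout that $\mathcal V$ *rule out no action*: for every $q\in Q$ and $a\in A$, some $W\in\mathcal V$ has $\mathrm{BR}_W(q)=\{a\}$. Payoffs are *unrestricted* if $\mathcal V=\mathbb R^{A\times\Omega}$.

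**Comparisons.** The *comparison* of $a$ with $b$ at $q$ is the linear functional $\ell_{ab}(q)\in\mathcal V^*$ given by

$$\langle \ell_{ab}(q),W\rangle=W(a,q)-W(b,q).$$

It is a *tie* of $W$ if $q\in Q$ and $a,b\in\mathrm{BR}_W(q)$. Let $T(W)$ be the span of the ties of $W$.

**Evidence.** An experiment $E$ splits a prior $q$ into finitely many posteriors $q_s$, with probabilities $P(s)>0$, that average to $q$. Its value under $W$ is $I_W(E,q)=\sum_sP(s)W^*(q_s)-W^*(q)$.

## 3 What decisions reveal on a general range

### 3.1 Switches and blocks

A belief $q\in Q$ is a *switch* of $W$ between distinct actions $a$ and $b$ if $\mathrm{BR}_W(q)=\{a,b\}$ and some real-analytic path $\gamma:(-1,1)\to Q$ with $\gamma(0)=q$ has

$$\frac{d}{dt}\,\langle \ell_{ab}(\gamma(t)),W\rangle\Big|_{t=0}\ne0.$$

The comparison at the switch is $\ell_{ab}(q)$, up to sign. Switches are those of $V$ unless we say otherwise.

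**Assumption 1.** *(i) The comparisons at switches span $T(V)$. (ii) $\dim T(W)\le\dim T(V)$ for every $W\in\mathcal V$ close enough to $V$.*

Call a range *tame* if it is definable in the structure $\mathbb R_{\mathrm{an,exp}}$. This means that it can be described by a first-order formula using real polynomials, the exponential function and analytic functions restricted to compact boxes. Semialgebraic sets and exponential families are tame, as are finite unions and closures of tame sets.

**Proposition 1.** *If $Q$ is tame, Assumption 1 holds for every $V\in\mathcal V$ outside a closed set of Lebesgue measure zero in $\mathcal V$.*

We now define the blocks. For a switch $q$ between $a$ and $b$, the span of $\{\ell_{ab}(p):p\in Q,\ \|p-q\|<\varepsilon\}$ is the same for all small $\varepsilon$. Call it $C_q$. For a nonempty set $Y$ of switches, put

$$C_Y=\sum_{q\in Y}C_q,\qquad D(Y)=\dim C_Y.$$

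The comparisons at the switches in $Y$ lie in $C_Y$ and vanish at $V$, whereas $C_Y$ contains functionals that do not vanish at $V$. So these switches impose at most $D(Y)-1$ independent restrictions.

A *grouping* is a finite family of disjoint nonempty sets of switches, called its groups. Its *cost* is

$$\sum_{\text{groups }Y}\bigl(D(Y)-1\bigr)\;+\;\text{the number of switches in no group},$$

where switches with proportional comparisons count once in the second term. Let $\kappa$ be the least cost of a grouping. A *block* is a maximal set of switches that is a group in some grouping of cost $\kappa$. A switch in no block is *loose*. These objects depend only on the range, the model, the positions of the switches and the actions involved in them.

Finally, an action is *within reach* of $q\in Q$ if it is optimal for the principal at some $q'$ such that the segment $[q,q']$ lies in $Q$. We allow $q'=q$. On a convex range, the actions within reach of any belief are those of $A_Q$.

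### 3.2 The representation

**Theorem 1.** *Let Assumption 1 hold. The blocks form a grouping of cost $\kappa$, and the following statements hold.*

*(a) An objective $S\in\mathcal V$ is aligned if and only if*

1. *each block $X$ has a scale $\lambda_X>0$ with $\langle x,S\rangle=\lambda_X\langle x,V\rangle$ for all $x\in C_X$;*
2. *$S$ is indifferent between the two actions at each loose switch; and*
3. *at each $q\in Q$, every action that is optimal for $S$ is within reach of $q$.*

*In that case the scales are unique and $\mathrm{BR}_S=\mathrm{BR}_V$ on $Q$.*

*(b) Let an experiment $E$ at $q\in Q$ have $[q,q_s]\subseteq Q$ for each posterior. There are numbers $\phi_X(E,q)\ge0$ such that every aligned objective $S$ satisfies*

$$I_S(E,q)=\sum_X\lambda_X\,\phi_X(E,q),\qquad\text{and in particular}\qquad I_V(E,q)=\sum_X\phi_X(E,q).$$

*(c) The objectives that satisfy conditions 1 and 2, with arbitrary real scales, form a subspace $N$ of codimension exactly $\kappa$ in $\mathcal V$. Every member of $N$ close enough to $V$ is aligned. If $|A_Q|\ge2$, every aligned objective is exact if and only if $\kappa=D^*-1$, where $D^*$ is the dimension of $C^*=\operatorname{span}\{\ell_{ab}(q):a,b\in A_Q,\ q\in Q\}$.*

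Every grouping gives an upper bound on the number of restrictions. Part (c) says that the best such bound is attained, so the shape of the range creates no further dependence among the switches. Part (a) is global. Positive scales and indifference at loose switches ensure that no suboptimal action within reach is ever chosen, and only the other actions need to be checked.

**Proposition 2.** *Let payoffs be unrestricted, let $Q$ be convex and open in its affine hull, and let $V$ satisfy Assumption 1 of Gans and Holden (2026). There is a compact $Q_0\subseteq Q$ such that, on every compact convex $Q'$ with $Q_0\subseteq Q'\subseteq Q$, our Assumption 1 holds and no switch is loose. The blocks on $Q'$ are the sets of switches within the blocks of Gans and Holden.*

On these sets condition 2 is empty and condition 3 excludes the actions outside $A_Q$, so part (a) is their characterization.

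## 4 When the switches are enough

A range has *constant span* if each of its nonempty relatively open subsets has the same linear span as the range. Convex sets, open subsets of the simplex and connected analytic submanifolds all have constant span. Put $n=\dim\operatorname{span}Q$ and $m=|A_Q|$.

A set of switches is *sparse* if, for every $k\ge2$, at most $n(k-1)-1$ of them lie among any $k$ actions. An objective *ranks evidence correctly* if, at every prior in $\Delta(\Omega)$, it orders the experiments whose posteriors lie in $Q$ as the principal does.

A *margin* is a pair of actions with a switch between them. The *margin graph* has vertex set $A_Q$ and the margins as edges. The graph $\mathcal H$ joins each block to the actions that occur in its switches.

**Theorem 2.** *Let Assumption 1 hold, let payoffs be unrestricted, let $Q$ have constant span, and let $m\ge2$.*

*(a) The largest size of a sparse set of switches is $\kappa$.*

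*(b) The following are equivalent: (i) every aligned objective is exact; (ii) every aligned objective ranks evidence correctly; (iii) there is a sparse set of $n(m-1)-1$ switches.*

*(c) Suppose also that $Q$ is connected and that every margin has at least $n-1$ switches. Then no switch is loose, and every cycle of $\mathcal H$ passes through at least $n+2$ blocks. If there are $K$ blocks and $\mathcal H$ has $h$ independent cycles, the scale vectors of aligned objectives form a convex cone of dimension*

$$K-nh.$$

*If, in addition, $m\le n+1$, every aligned objective is exact if and only if the margin graph has no cut vertex.*

In the setting of Gans and Holden, $\mathcal H$ is a tree and all $K$ scales are free. Without convexity the blocks can form cycles, and each independent cycle removes exactly $n$ degrees of freedom. Under the conditions of part (c), their test on the margin graph remains valid for up to $n+1$ actions. The second context below shows that this bound is sharp.

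## 5 Three contexts

**Independent uncertainty.** Let the state have at least two components, each with at least two values, and let $Q$ be the set of product beliefs with full support. These are a player's beliefs about opponents who randomize independently. The range is a connected semialgebraic analytic manifold of dimension at least two, with $n=|\Omega|$. By the implicit function theorem, every margin has infinitely many switches.

Proposition 1 and Theorem 2(c) therefore apply to almost every game with at least three players, each having at least two strategies. Consider a player for whom between $2$ and $|\Omega|+1$ strategies are best responses on $Q$. Those best responses determine the player's payoff differences among these strategies, up to a common positive scale, exactly when the margin graph has no cut vertex.

**A range with a hole.** Take $n\ge3$ states and put $\xi(q)=(q(\omega_1)-\frac1n,\ q(\omega_2)-\frac1n)$. Let $Q$ be the set of beliefs with $\rho\le\|\xi(q)\|\le2\rho$, for a small $\rho>0$. Give $m\ge3$ actions the payoffs

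$$V(a_j,q)=\xi(q)\cdot\bigl(\cos(2\pi j/m),\ \sin(2\pi j/m)\bigr).$$

For these and all nearby payoffs, the margins form a cycle of length $m$, and each has infinitely many switches. For almost every nearby payoff function, Theorem 2(c) gives exactness when $m\le n+1$. When $m\ge n+2$, a sparse set has at most $(n-1)m<n(m-1)-1$ switches, and exactness fails. With three states, a ring of four actions reveals the payoffs and a ring of five does not, although neither has a cut vertex.

The same range shows why condition 3 is needed. With three states, let $a$, $b$ and $c$ pay $\xi_1$, $\xi_2$ and $0$. Remove from $Q$ the wedge where $\xi_1,\xi_2>0$ and $\alpha<\xi_1/\xi_2<\beta$, with $0<\alpha<1<\beta$. The margins are $\{a,c\}$ and $\{b,c\}$. An objective whose gains over $c$ are $\lambda_a\xi_1$ and $\lambda_b\xi_2$, with positive scales, is aligned exactly when $\alpha<\lambda_b/\lambda_a<\beta$. Decisions can thus bound a relative scale without fixing it.

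**Structured payoffs.** Let an action be a list of decisions. Let payoffs be sums of arbitrary terms, each depending on the state and on a prescribed subset of the decisions. If every decision enters some term, this model rules out no action. Theorem 1 then holds for almost every payoff function in the model on every tame range. This includes the additive case, where four actions tie wherever two decisions switch at once.

## 6 Conclusion

The block representation does not depend on convexity. What convexity supplies, for unrestricted payoffs in general position, is that the blocks form a tree and that every positive vector of scales is aligned. Both properties can fail on other ranges, where a count of the switches takes their place.

Our results keep finite sets of states and actions, known beliefs and a regularity condition. We establish that the condition is generic only on tame ranges. The description of blocks by separating actions on convex ranges is due to Gans and Holden, and Proposition 2 relies on it.

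## Appendix: Proofs

**Notation.** For $W\in\mathcal V$, let $W^\perp\subseteq\mathcal V^*$ be the set of functionals that vanish at $W$. For $x\in\mathcal V^*$, let $x^\perp\subseteq\mathcal V$ be its kernel.

**Three facts.**

*Fact 1.* Fix $q\in Q$. Since the model rules out no action, the functionals $W\mapsto W(a,q)$, $a\in A$, are distinct vertices of a polytope in $\mathcal V^*$. The vertex sets of its nonempty faces are the sets $\mathrm{BR}_W(q)$. No three vertices of a polytope are collinear. Hence, for distinct actions, $\ell_{ab}(q)\ne0$, and $\ell_{ab}(q)$ and $\ell_{bc}(q)$ are linearly independent.

*Fact 2.* By continuity, $\mathrm{BR}_{W'}(q')\subseteq\mathrm{BR}_W(q)$ for all $(W',q')$ near $(W,q)$.

*Fact 3.* An analytic function on a connected open set is zero if it vanishes on a nonempty open subset. An analytic function on an open interval is zero if its zeros accumulate inside the interval, and in particular if they are uncountable.

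### Following the switches

Assumption 1 is in force through the proof of Theorem 2. Let $r=\dim T(V)$, and choose switches $q_1,\dots,q_r$ whose comparisons form a basis of $T(V)$. Let $q_i$ have actions $a_i,b_i$ and path $\gamma_i$, and put $x_i(t)=\ell_{a_ib_i}(\gamma_i(t))$.

The implicit function theorem gives an open ball $O\subseteq\mathcal V$ around $V$ and analytic functions $t_i:O\to(-1,1)$ with $\langle x_i(t_i(W)),W\rangle=0$. By its uniqueness clause, $t_i(W)=0$ whenever $\langle x_i(0),W\rangle=0$. For $O$ small enough we can define

$$y_i(W)=x_i(t_i(W)),\qquad u_i(W)=\frac{x_i'(t_i(W))}{\langle x_i'(t_i(W)),W\rangle},$$

so that $\langle u_i(W),W\rangle=1$.

Shrink $O$ so that the $y_i(W)$ are linearly independent ties of $W$ (Fact 2) and $\dim T(W)\le r$. They then form a basis of $T(W)$ for every $W\in O$. Differentiating in a direction $Z\in\mathcal V$ gives

$$\partial_Zt_i=-\frac{\langle y_i,Z\rangle}{\langle x_i'(t_i),W\rangle},\qquad \partial_Zy_i=-\langle y_i,Z\rangle\,u_i. \tag{A.1}$$

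In particular, $W\mapsto(t_1,\dots,t_r)$ is a submersion.

Write $i\sim j$ if $u_i(W)-u_j(W)\in T(W)$ for all $W\in O$. Equivalently, the analytic map

$$F_{ij}=y_1\wedge\dots\wedge y_r\wedge(u_i-u_j)$$

vanishes on $O$. This is an equivalence relation. For each class $I$, put

$$T_I(W)=\operatorname{span}\{y_i(W):i\in I\},\qquad L_I=\operatorname{span}\{x_i(t):i\in I,\ |t|<1\}.$$

Then $T(W)=\bigoplus_IT_I(W)$ and $T_I(W)\subseteq L_I$, and $u_i(W)\in L_I$ for $i\in I$.

A set $\Gamma\subseteq\mathcal V^*$ is *persistent* on an open ball $O'\subseteq O$ if $\Gamma\cap W^\perp\subseteq T(W)$ for every $W\in O'$.

**Lemma 1.** *Let $\Gamma$ be persistent on $O'$ and let $W_0\in O'$. Let $x_0\in\Gamma\cap W_0^\perp$ be nonzero and a limit of members of $\Gamma$ that are not proportional to it. Then there is a class $I$ such that $x_0\in T_I(W_0)$ and every $x\in\Gamma$ close enough to $x_0$ lies in $T_I(W)$ for some $W\in O'$.*

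*Proof. Step 1: one functional.* Fix a nonzero $x\in\Gamma$. On $O'\cap x^\perp$ we have $x=\sum_k\alpha_k(W)y_k(W)$, with analytic coefficients. Suppose that $\alpha_i\alpha_j\ne0$ at some point $W$ of this set, with $i\ne j$. Choose $Z$ such that, at $W$,

$$\langle y_i,Z\rangle=1/\alpha_i,\qquad\langle y_j,Z\rangle=-1/\alpha_j,\qquad\langle y_k,Z\rangle=0\ \text{ for }k\ne i,j.$$

Then $\langle x,Z\rangle=0$, so the expansion of $x$ can be differentiated in the direction $Z$. By (A.1),

$$0=\sum_k(\partial_Z\alpha_k)\,y_k-u_i+u_j.$$

Thus $F_{ij}$ vanishes wherever $\alpha_i\alpha_j\neq0$. By Fact 3, it vanishes on all of the convex set $O'\cap x^\perp$.

*Step 2: functionals near $x_0$.* Now fix $Z$ with $\langle x_0,Z\rangle=1$. For $x\in\Gamma$ near $x_0$, the point

$$W_x=W_0-\frac{\langle x,W_0\rangle}{\langle x,Z\rangle}\,Z$$

lies in $O'\cap x^\perp$, so $x\in T(W_x)$. Call $x$ *mixed* if its expansion in the basis $(y_k(W_x))$ has nonzero coefficients in two classes.

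Suppose that mixed elements $z_1,z_2,\dots$, none proportional to $x_0$, converge to $x_0$. Passing to a subsequence, we may assume that the functionals $z_k/\langle z_k,Z\rangle$ are distinct and that one pair $i\not\sim j$ has nonzero coefficients for every $k$. By Step 1, $F_{ij}$ vanishes on each $O'\cap z_k^\perp$.

Take $W$ near $W_0$ and outside the countably many hyperplanes on which two of these normalized functionals agree. The line $W+\mathbb RZ$ meets the hyperplanes $z_k^\perp$ in distinct points, which converge to $W-\langle x_0,W\rangle Z\in O'$. Fact 3 on this line gives $F_{ij}(W)=0$. Such points $W$ are dense near $W_0$, so $F_{ij}$ vanishes near $W_0$ and hence on $O$. This contradicts $i\not\sim j$.

*Step 3: the class.* Every $x\in\Gamma$ near $x_0$ and not proportional to it therefore lies in a single space $T_{I(x)}(W_x)$. As $x\to x_0$, its coefficients converge to those of $x_0$ in the basis $(y_k(W_0))$, which are not all zero. So $I(x)$ is eventually one class $I$, and $x_0\in T_I(W_0)$. Multiples of $x_0$ also lie in $T_I(W_0)$. ∎

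Call a class $I$ *full* if $\dim L_I=|I|+1$. Since no $W\in O$ vanishes on $L_I$, this is equivalent to $L_I\cap W^\perp=T_I(W)$ for all $W\in O$.

**Lemma 2.** *Every class with at least two members is full.*

*Proof.* Fix $W_0\in O$ and distinct $i,j\in I$. Let $M$ be the span of $u_j(W_0)$ and the vectors $y_k(W_0)$ with $k\ne i$. Because $u_j(W_0)\notin T(W_0)$, we have $y_i(W_0)\notin M$.

Let $s$ be near $t_i(W_0)$. The submersion supplies $W\in O$ with $t_i(W)=s$ and $t_k(W)=t_k(W_0)$ for all $k\neq i$. At this $W$, the vectors $y_k$ with $k\ne i$ and the direction of $u_j$ are unchanged. So $i\sim j$ gives

$$x_i'(s)\in M+\mathbb R\,x_i(s).$$

In $\mathcal V^*/M$, the nonzero vector $x_i(s)$ thus has a derivative proportional to itself, and so stays on one line. Consequently

$$x_i(s)\in M+\mathbb R\,y_i(W_0)=T(W_0)+\mathbb R\,u_j(W_0)$$

for $s$ near $t_i(W_0)$, and for all $s$ by Fact 3. The last space is the same for all $j\in I$, so it contains $L_I$. Its intersection with $W_0^\perp$ is $T(W_0)$. As $W_0$ was arbitrary, $L_I$ is persistent on $O$.

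Since $\dim L_I\ge2$, Lemma 1 puts each nonzero $x\in L_I\cap W^\perp$ in a single space $T_J(W)$. If $J\ne I$, then $x+y_i(W)$ is a nonzero member of $L_I\cap W^\perp$ that lies in no such space. Hence $J=I$. ∎

**Lemma 3.** *Let $q$ be a switch of $W_0\in O$ between $a$ and $b$. There is a unique class $I$ with $\ell_{ab}(q)\in T_I(W_0)$, and $\ell_{ab}(p)\in L_I$ for all $p\in Q$ near $q$. If the path of the switch can be taken to be a straight segment, then $I$ is full.*

*Proof.* By Fact 2, there are a ball $O'$ around $W_0$ and $\varepsilon>0$ such that only $a$ and $b$ can be optimal for $W\in O'$ at beliefs within $\varepsilon$ of $q$. If they have equal payoffs at such a belief, both are optimal. So

$$\Gamma=\{\ell_{ab}(p):p\in Q,\ \|p-q\|<\varepsilon\}$$

is persistent on $O'$. The functional $\ell_{ab}(q)$ is nonzero by Fact 1. The comparisons at nearby points of its path do not vanish at $W_0$, so they are not proportional to it. Lemma 1 gives the first statement.

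For the second, Lemma 2 leaves only the case $I=\{i\}$. The comparisons along the segment lie in a fixed two-dimensional space and are pairwise nonproportional. By Lemma 1, each one near $\ell_{ab}(q)$ is a multiple of some $x_i(t)$. So $x_i(t)$ lies in that space for uncountably many $t$, and therefore for all $t$. Thus $\dim L_I=2$. ∎

### The blocks

Let $X_I$ be the set of switches of $V$ to which Lemma 3 assigns the class $I$. It contains $q_i$ for each $i\in I$, and $C_{q_i}$ contains every $x_i(t)$ by Fact 3. Together with Lemma 3, this gives $C_{X_I}=L_I$.

**Lemma 4.** *We have $\kappa=r$. The blocks are the sets $X_I$ for full classes $I$, and they form a grouping of cost $r$. The space $N$ of Theorem 1(c) is the annihilator of $T(V)$.*

*Proof.* In any grouping, a group $Y$ contains at most $D(Y)-1$ of the switches $q_1,\dots,q_r$, since their comparisons are independent members of $C_Y\cap V^\perp$. Each $q_i$ left out adds one to the cost. So every grouping costs at least $r$.

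Take the sets $X_I$, for full $I$, as groups. Each costs $|I|$. Every other class is a singleton $\{i\}$, and the comparisons at its switches are multiples of $y_i(V)$, so it costs one. The total is $r$, and hence $\kappa=r$.

Now let $Y$ be a group in any grouping of cost $r$. Equality holds in the first paragraph, so $J=\{i:q_i\in Y\}$ has exactly $D(Y)-1\ge1$ members. For every $W\in O$, the vectors $y_i(W)$, $i\in J$, therefore form a basis of $C_Y\cap W^\perp$. That space contains $u_i(W)-u_j(W)$ for $i,j\in J$, so $J$ lies in one class $I$.

The comparison at each switch of $Y$ lies in $C_Y\cap V^\perp\subseteq T_I(V)$, so $Y\subseteq X_I$. If $I$ is a singleton, then $D(Y)=2$ and $L_I\subseteq C_Y$, so $I$ is full. Otherwise it is full by Lemma 2. This identifies the blocks.

Finally, $T(V)$ is the sum of the spaces $C_X\cap V^\perp$ over blocks and the lines spanned by the comparisons at loose switches. An objective vanishes on $C_X\cap V^\perp$ exactly when it is a real multiple of $V$ on $C_X$. This proves the last statement. ∎

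**Lemma 5.** *Let $q\in Q$, let $a\in\mathrm{BR}_V(q)$, and let $b$ be within reach of $q$. There are numbers $\delta_X\ge0$ such that every $S\in N$, with scales $\lambda_X$, satisfies*

$$S(a,q)-S(b,q)=\sum_X\lambda_X\delta_X.$$

*Proof.* Let $b\in\mathrm{BR}_V(q')$ with $[q,q']\subseteq Q$. If $q'=q$, then $\ell_{ab}(q)\in T(V)$ and we take $\delta=0$. Suppose that $q'\ne q$.

*Step 1: perturbing the payoffs.* The set of $W\in\mathcal V$ with $\mathrm{BR}_W(q')=\{b\}$ is open and nonempty. If $U$ belongs to it, so does $V+\varepsilon U$ for every $\varepsilon>0$, so $V$ is in its closure.

Remove those $W$ under which two actions have equal payoffs at $q$, or three actions have equal payoffs somewhere on the segment. By Fact 1, we have removed finitely many hyperplanes and finitely many semialgebraic one-parameter families of subspaces of codimension two. These have measure zero. So some sequence of remaining points $W\in O$ converges to $V$.

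*Step 2: following the segment.* For such a $W$, the best action from $q$ to $q'$ runs through a list $d_0,\dots,d_k=b$. Each change occurs at a switch of $W$ whose path is a piece of the segment. By Lemma 3 and linearity, $z_j=\ell_{d_{j-1}d_j}(q)$ lies in $L_I$ for some full class $I$. Also $\langle z_j,W\rangle>0$, since the gain from $d_{j-1}$ over $d_j$ is affine on the segment, zero at the switch and positive just before it.

Choose an index $i(I)$ in each full class. Then

$$z_j-\langle z_j,W\rangle\,u_{i(I)}(W)\in L_I\cap W^\perp\subseteq T(W).$$

Summing over $j$ gives numbers $\delta_I(W)\ge0$, one for each full class, with

$$\ell_{d_0b}(q)-\sum_I\delta_I(W)\,u_{i(I)}(W)\in T(W),\qquad\sum_I\delta_I(W)=\langle\ell_{d_0b}(q),W\rangle.$$

*Step 3: the limit.* The numbers $\delta_I(W)$ are bounded. Along a subsequence they converge to limits $\delta_I\ge0$, and $d_0$ is a fixed member of $\mathrm{BR}_V(q)$. The space $T(W)$ has a continuous basis and $\ell_{ad_0}(q)\in T(V)$, so

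$$\ell_{ab}(q)-\sum_I\delta_I\,u_{i(I)}(V)\in T(V).$$

Evaluate this at $S\in N$, using $\langle u_{i(I)}(V),S\rangle=\lambda_{X_I}$. ∎

### Proof of Theorem 1

The opening statement is in Lemma 4.

*Part (a), necessity.* Let $S$ be aligned. Along the path through a switch, one action is the principal's only best action just before the switch and the other just after. The same must hold for $S$, which is therefore indifferent at the switch. By Assumption 1(i) and Lemma 4, $S\in N$. Comparing signs along the path of a switch in $X$ shows that $\lambda_X>0$. The scale is unique because $V$ does not vanish on $C_X$. Condition 3 follows by taking $q'=q$.

Since $S$ annihilates $T(V)$, it gives the same payoff at $q$ to every action in $\mathrm{BR}_V(q)$. One of these is optimal for $S$, so $\mathrm{BR}_S(q)=\mathrm{BR}_V(q)$.

*Part (a), sufficiency.* Let the three conditions hold, and take $a\in\mathrm{BR}_V(q)$ and $b\in\mathrm{BR}_S(q)$. Lemma 5 gives

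$$0\ge S(a,q)-S(b,q)=\sum_X\lambda_X\delta_X,$$

so every $\delta_X$ is zero. The same identity for $V$, whose scales are all one, gives $b\in\mathrm{BR}_V(q)$.

*Part (b).* Choose $a\in\mathrm{BR}_V(q)$ and $a_s\in\mathrm{BR}_V(q_s)$. For aligned $S$,

$$I_S(E,q)=\sum_sP(s)\,[S(a_s,q_s)-S(a,q_s)].$$

The action $a$ is within reach of $q_s$. Apply Lemma 5 at each $q_s$, obtaining numbers $\delta^s_X$, and put $\phi_X(E,q)=\sum_sP(s)\delta_X^s$.

*Part (c).* Lemma 4 gives the codimension. For $W\in N\cap O$, every $t_i(W)$ is zero, so $T(W)=T(V)$. Fix $q\in Q$ and such a $W$. If $W'\in N$ is near $W$, then $\mathrm{BR}_{W'}(q)\subseteq\mathrm{BR}_W(q)$ by Fact 2. Since $W'$ annihilates $T(W)$, the two sets are equal. Thus $\mathrm{BR}_W(q)$ is locally constant on the connected set $N\cap O$, and it equals $\mathrm{BR}_V(q)$. This holds for every $q$, so all of $N\cap O$ is aligned.

Let $|A_Q|\ge2$. If $V$ vanished on $C^*$, it would have nonzero ties and no switches, contrary to Assumption 1(i). So $C^*\cap V^\perp$ has dimension $D^*-1$, and it contains $T(V)$.

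If $\kappa=D^*-1$, these two spaces coincide, and every aligned objective is a multiple of $V$ on $C^*$. The multiple is positive because some action of $A_Q$ is suboptimal at some belief. Conversely, suppose that every aligned objective is exact. The aligned objectives span $N$, so $N$ annihilates $C^*\cap V^\perp$. Hence $C^*\cap V^\perp\subseteq T(V)$ and $\kappa=D^*-1$. ∎

### Proof of Theorem 2

Assumption 1(i) and $m\ge2$ exclude a range with one point, so $n\ge2$. Extend $\ell_{ab}$ linearly. By constant span, a switch $q$ between $a$ and $b$ has $C_q=\{\ell_{ab}(\xi):\xi\in\operatorname{span}Q\}$. If the margins of a set $Y$ of switches form a graph with $k$ actions and $j$ components, it follows that

$$D(Y)=n(k-j).$$

Likewise $D^*=n(m-1)$. Distinct switches have nonproportional comparisons.

Splitting a group into its $j$ components lowers the cost by $j-1$. Each block $X$ is therefore connected, and it costs $n(k_X-1)-1$, where $k_X$ is the number of its actions.

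*Part (a).* A sparse set has at most $n(k_X-1)-1$ members in each block $X$, and its other members are loose. So it has at most $\kappa$ members. The basis switches $q_1,\dots,q_\kappa$ form a sparse set, because any nonempty subset $Y$ of them among $k$ actions has $|Y|\le D(Y)-1\le n(k-1)-1$.

*Part (b).* Part (a) and Theorem 1(c) show that (i) and (iii) are equivalent. If $S$ is aligned and exact, then $S^*-\lambda V^*$ agrees on $Q$ with a linear function. That function has the same expectation under all experiments at a given prior, so (i) implies (ii).

Conversely, let an aligned $S$ rank evidence correctly. Consider the vector space of finitely supported signed measures $\mu$ on $Q$ with $\sum_p\mu(p)\,p=0$. The positive and negative parts of a nonzero $\mu$ have the same mass and the same mean. After normalization, they are two experiments at a common prior.

The linear functionals $\int S^*d\mu$ and $\int V^*d\mu$ thus always have the same sign, so the first is $\lambda$ times the second for some $\lambda>0$. It follows that $S^*-\lambda V^*$ respects every linear relation among points of $Q$. It therefore agrees on $Q$ with a linear function $\beta$.

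Each $a\in A_Q$ is the principal's only best action at some belief in $Q$. Indeed, suppose that $a$ ties for best with $b\ne a$ at $q$. Express $\ell_{ab}(q)$ through comparisons at switches, and evaluate it at the payoff function that pays one for $a$ and zero otherwise. This shows that $a$ occurs in a switch, and it is the only best action on one side of that switch.

By Fact 2, $S(a,\cdot)-\lambda V(a,\cdot)=\beta$ on a nonempty relatively open subset of $Q$. Constant span extends the equality to $Q$, so $S$ is exact.

*Part (c).* Suppose that a switch between $a$ and $b$ is loose. No switch between $a$ and $b$ lies in a block, since adding the loose one to that block would lower the cost. Making all these switches a new group costs $n-1$, which is at most their number. They then form a group in a cheapest grouping, and so lie in a block, a contradiction.

Two actions that are optimal at the same belief lie in one component of the margin graph. To see this, evaluate their tie at the payoff function that is the indicator of a component, which vanishes on all comparisons at switches. The beliefs at which some action of a given component is optimal therefore form disjoint relatively closed sets that cover $Q$. Since $Q$ is connected, so are the margin graph and $\mathcal H$.

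Hence $h=\sum_Xk_X-(m+K)+1$ and

$$\kappa=\sum_X\bigl[n(k_X-1)-1\bigr]=n(m-1+h)-K.$$

Connectedness also gives $C^*=\sum_XC_X$, so the scales of $S\in N$ determine its restriction to $C^*$, and conversely. These restrictions form a space of dimension $D^*-\kappa=K-nh$. The aligned objectives form a convex cone in $N$ that contains a neighborhood of $V$ in $N$. Their scale vectors therefore form a convex cone of dimension $K-nh$.

Let a cycle of $\mathcal H$ pass through $j$ blocks. Together they have at most $\sum k_X-j$ actions, where the sum is over those blocks. Merging them changes the cost by at most $j-1-n$. If $j\le n+1$, the merged set is a group in a cheapest grouping, contrary to the maximality of blocks. So $j\ge n+2$.

Such a cycle contains $j$ distinct actions. If $m\le n+1$, then $\mathcal H$ is therefore a tree, and every aligned objective is exact if and only if $K=1$. If $K\ge2$, some action belongs to two blocks, and it is a cut vertex of the margin graph because $\mathcal H$ is a tree. If $K=1$, there is no cut vertex, since splitting the block at one would lower the cost by one. ∎

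### Proof of Proposition 1

We use two properties of $\mathbb R_{\mathrm{an,exp}}$.

- Every definable family of nonempty sets has a definable selection (van den Dries 1998, Chapter 6).
- Given finitely many definable subsets of a Euclidean space and definable maps on them, the space has a finite partition into analytic cells such that each subset is a union of cells and each map is analytic on the cells in its domain (van den Dries and Miller 1994).

The complement of the union of the open cells is closed and has measure zero.

*Step 1: selections.* Let $d=\dim\mathcal V$. For each $W\in\mathcal V$, definably select beliefs $q^1(W),\dots,q^d(W)\in Q$ at which the ties of $W$ span $T(W)$. For each $j$ and each pair $e$ of actions, definably select $U^j_e(W)\in\mathcal V$ whose best actions at $q^j(W)$ are exactly those of $e$, wherever such a payoff function exists.

Take a partition adapted to these maps on whose cells $\dim T(W)$ and the sets $\mathrm{BR}_W(q^j(W))$ are constant. Let $V$ lie in an open cell. Then Assumption 1(ii) holds.

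*Step 2: approximating ties by switches.* Fix $j$ and write $q(\cdot)=q^j(\cdot)$. The actions in $\mathrm{BR}_V(q(V))$ are the vertices of a face of the polytope in Fact 1. The graph of that face is connected, so the ties at $q(V)$ are spanned by those along its edges.

Let $e=\{a,b\}$ be such an edge. Then $U=U^j_e$ is defined and analytic on the cell. For $W$ in the cell and $\varepsilon>0$,

$$\mathrm{BR}_{W+\varepsilon U(W)}(q(W))=\{a,b\}.$$

The implicit function theorem gives an analytic map $w(Y,\varepsilon)$, defined near $(V,0)$, with $w(V,0)=V$ and $w+\varepsilon U(w)=Y$. For small $\varepsilon>0$, the belief $p(Y,\varepsilon)=q(w(Y,\varepsilon))$ lies in $Q$, and its best actions under $Y$ are exactly $a$ and $b$.

Fix such an $\varepsilon$, and choose a small $Z\in\mathcal V$ with $\langle\ell_{ab}(p(V,\varepsilon)),Z\rangle\ne0$. The analytic path $\gamma(t)=p(V-tZ,\varepsilon)$ satisfies

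$$\langle\ell_{ab}(\gamma(t)),V\rangle=t\,\langle\ell_{ab}(\gamma(t)),Z\rangle,$$

whose derivative at zero is not zero. So $p(V,\varepsilon)$ is a switch of $V$.

As $\varepsilon\to0$, these switches converge to $q(V)$. The span of the comparisons at switches is closed, so it contains $\ell_{ab}(q(V))$. This holds for every $j$ and every edge, which proves Assumption 1(i). ∎

### Proof of Proposition 2

We use the following consequences of the assumption of Gans and Holden (2026, Assumption 1 and Lemmas 2, 4 and 7).

- Any two actions that are optimal together in $Q$ are the only optimal actions at some belief in $Q$. Their payoff difference is not constant on $Q$, and they belong to a common block.
- For distinct $a,b,c\in A_Q$, the gains from $a$ over $b$ and from $b$ over $c$ are linearly independent on $\operatorname{span}Q$.
- The margins of a block connect its actions and are linked by chains of three-way ties.
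- The blocks and actions form a tree.

For each of their blocks $B$, put $G_B=\operatorname{span}\{\ell_{ab}(q):a,b\in B,\ q\in Q\}$. The sum of these spaces is direct, by the last property. Let $Q_0$ contain a closed relative ball in $Q$ around one belief for each margin and around one belief at which each action of $A_Q$ is optimal. Work on a compact convex $Q'$ between $Q_0$ and $Q$.

The switches on a margin span the whole hyperplane of $\operatorname{span}Q$ on which its two actions have equal payoffs. An objective that annihilates the comparisons at all switches is therefore proportional to $V$ on each margin. Gains add up around a three-way tie, so the second property makes its three factors equal. By the third property, the objective is proportional to $V$ on each $G_B$. The comparisons at switches thus span a space that contains $\bigoplus_B(G_B\cap V^\perp)$.

For $W$ near $V$, compactness of $Q'$ and Fact 2 show that any two actions that are optimal together for $W$ somewhere in $Q'$ are optimal together for $V$ somewhere in $Q'$. Hence

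$$T(W)\subseteq\bigoplus_B(G_B\cap W^\perp),$$

and the right side has dimension $\sum_B(\dim G_B-1)$. This proves both parts of Assumption 1, and Lemma 4 gives $\kappa=\sum_B(\dim G_B-1)$.

Grouping the switches by the sets $B$ has this cost and leaves no switch out. Our blocks are therefore unions of these groups. Since the sum of the spaces $G_B$ is direct, merging groups raises the cost, so each of our blocks is a single group. ∎
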